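# The Price of Correcting Mixing Bias: A Sharp Threshold for Class Prior Estimation with Anchored Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain et al. (2020) showed that the class prior remains identifiable when the labeled positives misrepresent the weights of $K$ disjoint kernels, and they estimate it one cluster at a time. We ask how many examples such a correction needs. We assume known clusters of comparable mass, each containing a fixed number $d\ge2$ of candidate regions, at least one of which is free of negatives. Let $\varepsilon$ be the target accuracy, and let $\beta$ be a known bound on the strength of the bias, scaled so that it bounds the asymptotic error of making no correction. When $\varepsilon$ is at most a small constant times $1/\log^2K$, the sample complexity jumps at $\beta=\varepsilon$. It is $\Theta(K^{1-1/d}/\varepsilon^2)$ for $\beta\le\varepsilon/(16d)$. For every fixed $\eta\in(0,1)$, it is $O(K^{1-c}/\varepsilon^2)$ with $c>0$ when $\beta\le(1-\eta)\varepsilon$, whereas for $\beta\ge(1+\eta)\varepsilon$ it is

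$$\Theta\Big(\frac{K}{\varepsilon^2\log K}\min\Big\{1,\frac{\beta^2}{\varepsilon^2\log^2K}\Big\}\Big).$$

The lower bounds apply to each of the two samples, however large the other is. In the same range of $\varepsilon$, under Poisson sampling and squared error, the per-cluster algorithm with any base estimator needs a factor $\Omega(K^{1/d}/\log K)$ more examples than necessary on unbiased data.

## Introduction

In positive-unlabeled learning, the class prior is the fraction of positives in the unlabeled population. When the labeled positives are representative, it is identifiable under irreducibility (Blanchard, Lee, and Scott 2010). It can be estimated at a nearly parametric rate when a region of known form contains positives but no negatives (Scott 2015; Garg et al. 2021). Such a region is called an anchor.

Labeled positives are often unrepresentative. Jain et al. (2020) model this by letting the true and the labeled positives be different mixtures of the same $K$ kernels. For known kernels with disjoint supports and an irreducible negative class, they prove identifiability and express the prior as a weighted sum of $K$ unbiased priors. Their algorithm solves the $K$ subproblems separately. Kumar and Lambert (2023) follow a related strategy. Neither work gives a sample complexity. Applying an anchor-based guarantee in each cluster calls for about $K/\varepsilon^2$ examples for accuracy $\varepsilon$, regardless of how weak the bias is.

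We determine how far this can be improved when the clusters are known and balanced and each has an anchor among $d$ candidate regions. Let $\beta$ bound the strength of the bias, on the scale where it also bounds the asymptotic error of ignoring the bias. For fixed $d\ge 2$ and $\eta\in(0,1)$, and for $\varepsilon\le c_0/\log^2K$, we obtain the following.

| Strength of the bias | Sample complexity |
|---|---|
| $\beta\le\varepsilon/(16d)$ | $\Theta(K^{1-1/d}/\varepsilon^2)$ |
| $\beta\le(1-\eta)\varepsilon$ | $O(K^{1-c}/\varepsilon^2)$, with $c=c(d,\eta)>0$ |
| $(1+\eta)\varepsilon\le\beta\le\varepsilon\log K$ | $\Theta\big(K\beta^2/(\varepsilon^4\log^3K)\big)$ |
| $\max\{1+\eta,\log K\}\,\varepsilon\le\beta\le1$ | $\Theta\big(K/(\varepsilon^2\log K)\big)$ |

Thus an error of $1.01\beta$ can be guaranteed with polynomially sublinear dependence on $K$, while an error of $0.99\beta$ requires nearly linear dependence. The fast rates come from pooling information across clusters. We prove that no base estimator lets the per-cluster algorithm attain them in mean squared error.

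The closest statistical results concern nonsmooth functionals. For $d=2$ and known uniform kernels, the prior reduces to an $L_1$ distance. The order in the last row is therefore the one found by Jiao, Han, and Weissman (2018), and our contribution lies in the other rows and the threshold between them. Carpentier et al. (2021) estimate the minimum of $K$ Gaussian means when a fixed fraction of them attain it, and obtain the rate $\log^{-3/2}K$. In our problem every cluster is known to contain a minimizer. This yields a polynomial rate, which survives until the minima may differ by the target accuracy. A passage from polynomially sublinear to nearly linear complexity also occurs in tolerant distribution testing (Canonne et al. 2022).

Several of our tools are borrowed. Moment matching and unbiased estimation of smooth approximations follow Lepski, Nemirovski, and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2016). Carpentier et al. (2021) also locate a minimum by inverting tests built from exponential transforms. Our test clears the denominators of a rational function, as in Beigel, Reingold, and Spielman (1995). The exact position of the threshold comes from the argument of Bernstein (1912) for separately analytic functions.

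The Background section recalls the model. The Theoretical Framework section states our assumptions and proves the lower bounds, and the Estimation Algorithm section proves the upper bounds. We then compare with the per-cluster algorithm and conclude. Supporting lemmas are proved in the Appendix.

## Background

The unlabeled examples have density $f=\alpha f_1+(1-\alpha)f_0$, where $f_1$ and $f_0$ are the positive and negative densities and $\alpha\in(0,1)$ is the class prior. The labeled positives have density $f_1'$. Mixing bias means that

$$f_1=\sum_{i=1}^K\gamma_i\phi_i,\qquad f_1'=\sum_{i=1}^Kr_i\phi_i$$

for probability vectors $\gamma$ and $r$. The kernel $\phi_i$ is supported in a cluster $B_i$, and the clusters partition the input space. We write $f(A)$ for the mass of a set $A$ under $f$.

Put $a_i=\alpha\gamma_i/r_i$, and let $a_{\min}$ and $a_{\max}$ be the smallest and largest of these numbers. Then

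$$f=a_if_1'+(1-\alpha)f_0\ \text{ on }B_i,\qquad \alpha=\sum_{i=1}^Kr_ia_i. \tag{1}$$

In particular, $a_{\min}\le\alpha\le a_{\max}$. The labeled sample is unbiased exactly when all the $a_i$ coincide. The negative density is $\phi$-irreducible if it dominates no positive multiple of any $\phi_i$. In that case $a_i$ is the essential infimum of $f/f_1'$ on the support of $\phi_i$.

### Estimation Procedures

The per-cluster algorithm of Jain et al. (2020) returns $\sum_i\hat p_i\hat\lambda_i$. Here $\hat p_i$ is the fraction of unlabeled examples in $B_i$, and $\hat\lambda_i\in[0,1]$ is the output of a base estimator run on the data in $B_i$. Their uncorrected procedure runs the base estimator once on all the data.

Under $\phi$-irreducibility, the uncorrected procedure targets $a_{\min}$. Its asymptotic error is at most $a_{\max}-a_{\min}$. This bound is attained up to a factor $1-1/K$ when the $r_i$ are equal and all clusters but one have $a_i=a_{\max}$.

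## Theoretical Framework

### Assumptions for Estimation

Fix an integer $d\ge2$ and a constant $\Lambda\ge4d$. Each $B_i$ is partitioned into known regions $A_{i0},A_{i1},\dots,A_{id}$ of positive base measure. The regions with $j\ge1$ are the candidates; they could be bins of a feature or of a fixed classifier score. Write

$$x_{ij}=Kf(A_{ij}),\qquad y_{ij}=Kf_1'(A_{ij}).$$

The "**anchored clusters**" assumption is that for every $i$ there is an unknown $j\ge1$ with $f_0(A_{ij})=0$.

The "**balance**" assumption is that $Kr_i\le\Lambda$, $Kf(B_i)\le\Lambda$, and $y_{ij}\ge1/\Lambda$ for all $i$ and all $j\ge1$.

The "**bounded bias**" assumption is that $a_{\max}-a_{\min}\le\beta$, for a known $\beta\in[0,1]$.

The densities are otherwise arbitrary and unknown. The first two assumptions imply $\phi$-irreducibility, and by Equation 1,

$$a_i=\min_{1\le j\le d}\frac{x_{ij}}{y_{ij}}. \tag{2}$$

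We call $(m,n)$ *sufficient* if some estimator, given independent i.i.d. samples of $m$ unlabeled examples and $n$ labeled positives, satisfies $|\hat\alpha-\alpha|\le\varepsilon$ with probability at least $3/4$ on every instance meeting these assumptions. The sample complexity is the least $N$ for which $(N,N)$ is sufficient.

Throughout, $K\ge3$ and $\eta\in(0,1)$ is fixed. Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $d$, $\Lambda$ and $\eta$. The symbol $c_0$ denotes a sufficiently small positive constant. Define

$$N_\beta=\frac{K}{\varepsilon^2\log K}\min\Big\{1,\frac{\beta^2}{\varepsilon^2\log^2K}\Big\}.$$

### Lower Bounds

We use two families of instances, indexed by $\theta_1,\dots,\theta_K\in[0,1/8]^d$. For $j\ge1$, set

$$\text{(U)}\quad x_{ij}=\frac{1+4\theta_{ij}}{8d},\quad y_{ij}=\frac1{2d};\qquad\qquad \text{(P)}\quad x_{ij}=\frac1{8d},\quad y_{ij}=\frac{1-4\theta_{ij}}{2d}.$$

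In both, $x_{i0}=1-\sum_{j\ge1}x_{ij}$ and $y_{i0}=1-\sum_{j\ge1}y_{ij}$. Within each region, $f$ and $f_1'$ are proportional to one fixed density. Only the unlabeled sample depends on the parameters in family (U), and only the positive sample does in family (P).

The ratio $x_{i0}/y_{i0}$ exceeds 1. For $j\ge1$ the ratio is $h(\theta_{ij})\le1/2$, where $h(u)=1/4+u$ in (U) and $h(u)=1/(4-16u)$ in (P). In both cases,

$$h(0)=1/4,\qquad 1\le h'(u)\le1+24u\le4\quad\text{on }[0,1/8]. \tag{3}$$

For a vector $\theta$, let $a(\theta)=h(\min\theta)$. Take $a_i=a(\theta_i)$, $\alpha=K^{-1}\sum_ia_i$, $r_i=1/K$ and $\gamma_i=a_i/(K\alpha)$. Then $f_0=(f-\alpha f_1)/(1-\alpha)$ is a density that vanishes on a candidate region in every cluster. All these instances are therefore anchored and balanced.

Lemma 1 (Appendix) turns two distributions of $\theta$ with matching moments into a lower bound. The work lies in finding distributions under which the means of $a$ are far apart while $a$ varies by at most $\beta$ under each.

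**Theorem 1.** *Every sufficient pair $(m,n)$ satisfies the following.*

1. *If $\varepsilon\le c_0$, then $\min(m,n)\gtrsim K^{1-1/d}/\varepsilon^2$, even for $\beta=0$.*
2. *If $\varepsilon\le c_0/\log^2K$ and $\beta\ge(1+\eta)\varepsilon$, then $\min(m,n)\gtrsim K/(\varepsilon^2\log^3K)$.*
3. *Under the conditions of Statement 2, $\min(m,n)\gtrsim N_\beta$.*

*Proof.* Each construction uses only Equation 3, so it bounds $m$ through family (U) and $n$ through family (P).

**Statement 1.** Let $V=\{\theta\in[0,1]^d:\min\theta=0\}$. We claim that for some $\tau\in(0,1]$, depending only on $d$, there are probability measures on $V$ and on $V+\tau\mathbf 1$ with equal moments of total degree less than $d$.

Suppose not. For each $\tau$, the two sets of moment vectors are disjoint, compact and convex. Hence some polynomial of degree less than $d$ is negative on $V$ and positive on $V+\tau\mathbf 1$. Normalize its coefficient vector and let $\tau\to0$ along a subsequence. The limit is a nonzero polynomial of degree less than $d$ that vanishes on $V$. It is divisible by each of the $d$ coordinates, which is impossible.

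Scale both measures by $3\varepsilon/\tau$. Then $a$ is constant under each, and the two constants differ by at least $3\varepsilon$. Lemma 1 with $L=d$ and $M=6\varepsilon/\tau$ gives the statement.

For bounded $K$, Statement 1 implies the other two. From now on assume that $K$ exceeds a large constant, and put $L=\lceil\log K\rceil$. The bound of Lemma 1 then has order $LK/M^2$. We specify two coordinates of $\theta$ and set any others to $M$.

**Statement 2.** We arrange for $\min\theta$ to lie in two intervals that barely overlap. Most of the probability will be at their far ends, and a small amount in the overlap will equalize the moments.

Let $b=(1+\eta/2)\varepsilon$ and $u=\eta\varepsilon/4$. For a large constant $\varrho$, define

$$M=b-u+\varrho uL^2,\qquad I=[b-u,b],\qquad I^+=[b-u,M].$$

Consider the set $O=(I\times I^+)\cup(I^+\times I)$ and the points $P=(0,0)$ and $Q=(2b-u,2b-u)$. On $O$, the smaller coordinate lies in $I$.

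Let $p$ be a polynomial of degree at most $L$ in each variable, with $|p|\le1$ on $O$. Expand it in products of the Chebyshev polynomials of $I$, with coefficients $c_{jk}$. For any fixed second coordinate in $I$, Lemma 2 (Appendix) bounds the $j$th coefficient in the first coordinate by $2e^2\varrho^{-j}$. A Chebyshev coefficient is at most twice the supremum of the function, so $|c_{jk}|\le4e^2\varrho^{-j}$. The same argument gives $|c_{jk}|\le4e^2\varrho^{-k}$, and therefore

$$|c_{jk}|\le4e^2\varrho^{-(j+k)/2}.$$

The affine map from $I$ onto $[-1,1]$ sends the coordinates of $P$ and $Q$ into $[-12/\eta,12/\eta]$. There the $j$th Chebyshev polynomial is bounded by $(24/\eta)^j$. For $\varrho$ large enough,

$$|p(Q)-p(P)|\le8e^2\sum_{(j,k)\ne(0,0)}\Big(\frac{24}{\eta\sqrt\varrho}\Big)^{j+k}\le\frac\eta{20}.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $O$, of total variation norm at most $\eta/20$, such that $\int p\,d\nu=p(Q)-p(P)$ for all polynomials of these degrees. Taking $p=1$ shows that $\nu_+$ and $\nu_-$ have the same mass $w\le\eta/20$. The probability measures

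$$\pi_0=\frac{\delta_P+\nu_+}{1+w},\qquad \pi_1=\frac{\delta_Q+\nu_-}{1+w}$$

thus have equal moments up to degree $L$.

Under $\pi_0$ we have $\min\theta\in[0,b]$, and under $\pi_1$ we have $\min\theta\in[b-u,2b-u]$. By Equation 3, $a$ varies under either measure by at most $b(1+48b)\le(1+\eta)\varepsilon\le\beta$. On $O$ it varies by at most $4u\le\varepsilon$, so

$$\mathbb E_{\pi_1}a-\mathbb E_{\pi_0}a\ge\frac{2b-u-w\varepsilon}{1+w}\ge(2+\eta/2)\varepsilon.$$

For large $K$ this is the separation required by Lemma 1. Finally, $M\lesssim\varepsilon L^2$, which also gives $M\le1/8$ when $c_0$ is small. The lemma yields the bound $LK/M^2\gtrsim K/(\varepsilon^2L^3)$.

**Statement 3.** Bernstein (1914) proved that every polynomial of degree $k\ge1$ is at uniform distance at least a constant times $1/k$ from $|x|$ on $[-1,1]$. After rescaling, its distance from $g(x)=\min(b,x)$ on $[0,2b]$ is at least $c_Bb/k$, for an absolute constant $c_B>0$. Choose

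$$k=\min\Big\{L,\Big\lfloor\frac{c_B\beta}{16\varepsilon}\Big\rfloor\Big\}.$$

If $k$ is below a large absolute constant, then $\beta\lesssim\varepsilon$ and Statement 2 suffices. Otherwise put $b=4k\varepsilon/c_B$ and $M=32bL^2/k^2$.

Let $p$ be a best approximation of degree at most $L$ to $g$ on $[0,M]$, and let $E$ be its error. Then $|p|\le2b$ on $[0,M]$. Lemma 2 with $\varrho=4$ bounds the $j$th Chebyshev coefficient of $p$ on $[0,2b]$ by $4be^k4^{-j}$. Truncating this expansion at degree $k$ gives

$$c_Bb/k\le E+2b(e/4)^k.$$

Since $k$ is large, $E\ge c_Bb/(2k)=2\varepsilon$.

By duality, there are two probability measures on $[0,M]$ with equal moments up to degree $L$ whose means of $g$ differ by $2E\ge4\varepsilon$. Use them for one coordinate of $\theta$ and fix the other at $b$. By Equation 3,

$$0\le a(\theta)-1/4-\min\theta\le12b^2\le\varepsilon,$$

where the last inequality uses $b\lesssim L\varepsilon$ and $\varepsilon\le c_0/\log^2K$. The means of $a$ therefore differ by at least $3\varepsilon$. Moreover, $a$ varies by at most $4b\le\beta$, and $40b/\sqrt K<\varepsilon$ for large $K$. Since $M\asymp\varepsilon L^2/k$ is at most $1/8$, Lemma 1 gives

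$$\min(m,n)\gtrsim\frac{Kk^2}{\varepsilon^2L^3}\asymp N_\beta.\qquad\square$$

## Estimation Algorithm

A *batch of intensity* $t$ consists of independent $\mathrm{Poi}(Kt)$ numbers of examples from $f$ and from $f_1'$. Its counts in the regions are independent, with laws $\mathrm{Poi}(tx_{ij})$ and $\mathrm{Poi}(ty_{ij})$. By Markov's inequality, independent batches of total intensity $t$ can be drawn from $\lceil100Kt\rceil$ examples of each kind, except with probability $0.02$. Sums and products over $j$ in this section run from 1 to $d$.

To see how clusters can be pooled, suppose there is no bias. By Equation 2, the product $\prod_j(x_{ij}-\ell y_{ij})$ is positive for $\ell<\alpha$ and zero at $\ell=\alpha$, whichever region is the anchor. It has an unbiased estimate, which can be averaged over the clusters. This locates $\alpha$ without locating any anchor.

To tolerate bias we need a sharper test. Suppose $\ell\le a_{\min}$ and write $z_{ij}=x_{ij}-\ell y_{ij}\ge0$. For large $k$, the condition $\sum_j(gy_{ij}/z_{ij})^k<1$ nearly coincides with $a_i>\ell+g$. We clear its denominators and cap each $z_{ij}$ by $w(z)=s(1-e^{-z/s})$, for a suitable scale $s$. This gives

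$$T_i=\prod_jw(z_{ij})^k-\sum_j(gy_{ij})^k\prod_{l\ne j}w(z_{il})^k. \tag{4}$$

Lemma 4 (Appendix) turns the average of the $T_i$ into a procedure $\mathrm{Test}_k(\ell,g)$. Outside a small error probability,

$$\text{“low”}\Rightarrow a_{\min}<\ell+\kappa_kg,\qquad \text{“high”}\Rightarrow a_{\max}>\ell+g, \tag{5}$$

where $\kappa_k=(2d)^{1/k}/(1-\frac1{2k})$. Note that $\kappa_1=4d$ and $\kappa_k\to1$.

All our estimators begin with Algorithm 1. By Lemma 5 (Appendix), it returns $\ell$ with $a_{\min}\in[\ell,\ell+\Delta_*]$ with probability at least $0.99$, using total intensity $O(K^{-1/d}/\Delta_*^2)$.

**Algorithm 1** Pooled search for $a_{\min}$.

```
Require: a target width Δ* > 0 with Δ* ≥ 16dβ
Ensure: ℓ
    ℓ ← 0;  Δ ← 1;  q ← 1 − 1/(16d)
    while Δ > Δ* do
        // Each call uses fresh batches from all clusters.
        if Test_1(ℓ, Δ/(8d)) = "high" then
            ℓ ← ℓ + Δ/(16d)
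        end if
        Δ ← qΔ
    end while
```

**Theorem 2.** *Let $\varepsilon\le c_0$. The sample complexity is*

1. *$O(K^{1-1/d}/\varepsilon^2)$ if $\beta\le\varepsilon/(16d)$;*
2. *$O(K^{1-c}/\varepsilon^2)$ if $\beta\le(1-\eta)\varepsilon$, where $c>0$ depends only on $d$ and $\eta$;*
3. *$O(N_\beta)$ if $\beta\ge\varepsilon$.*

*Proof.*

**Statement 1.** Run Algorithm 1 with $\Delta_*=\varepsilon$. On success $\alpha\in[\ell,\ell+2\varepsilon]$, so we return $\ell+\varepsilon$.

**Statement 2.** Run Algorithm 1 with $\Delta_*=16d\varepsilon$. On success, every $a_i$ lies in $[\ell,\ell+(16d+1)\varepsilon]$. Choose $k$ so that $(\kappa_k-1)(16d+2)\le\eta$. Run $\mathrm{Test}_k(\ell,g)$ for

$$g=\eta\varepsilon,\ 2\eta\varepsilon,\ \dots,\ \lceil(16d+1)/\eta\rceil\,\eta\varepsilon,$$

with error probabilities summing to $0.01$. The number of tests is constant, and each $g$ is at most $(16d+2)\varepsilon\le1$.

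Suppose Equation 5 holds for all these tests. Then the last answer is "low". Let $g$ be the smallest value with that answer, and return $\ell+g$. We have

$$\alpha\le a_{\min}+\beta<\ell+\kappa_kg+\beta\le\ell+g+\varepsilon.$$

We also have $a_{\max}\ge\ell+g-\eta\varepsilon$, from the preceding test or trivially if there is none. Hence $\alpha\ge a_{\max}-\beta\ge\ell+g-\varepsilon$. By Lemmas 4 and 5, the total intensity is $O(K^{-1/(dk)}/\varepsilon^2)$, so $c=1/(dk)$ works.

**Statement 3.** Run Algorithm 1 with $\Delta_*=16d\beta$. This takes $O(K^{1-1/d}/\beta^2)=O(N_\beta)$ examples. Condition on a successful output, and put $D=(16d+1)\beta$ and $H=\Lambda D$. Every $a_i$ lies in $[\ell,\ell+D]$. For $u\in[0,D]$, let

$$z_{ij}(u)=x_{ij}-(\ell+u)y_{ij}\ge-H.$$

Equations 1 and 2 give

$$\alpha=\ell+\sum_ir_i\int_0^D\prod_j\mathbb 1\{z_{ij}(u)>0\}\,du. \tag{6}$$

Let $\omega=c_1\varepsilon$, with $c_1\le1$ chosen at the end; the constants before that point do not depend on $c_1$. Replace the indicator in Equation 6 by the smooth step $S$ of Lemma 6 (Appendix). Take two fresh batches, each of intensity

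$$t=\frac{C}{\omega^2\log K\,\max\{1,(\omega\log K/H)^2\}}.$$

From the first, compute the unbiased estimates $\hat S_{ij}(u)$ of $S(z_{ij}(u))$ given by Lemma 3 (Appendix). The quantity $v$ in that lemma is $O(1/t)$, so it meets the condition of Lemma 6 when $C$ is large. Let $\hat r_i$ be the number of labeled positives of the second batch in $B_i$, divided by $Kt$. Return

$$\hat\alpha=\ell+\sum_i\hat r_iZ_i,\qquad Z_i=\int_0^D\prod_j\hat S_{ij}(u)\,du.$$

Let $R(z)=(1+|z|/\omega)^{-2}+\omega/H$, as in Lemma 6. Since $y_{ij}\ge1/\Lambda$,

$$\int_0^DR(z_{ij}(u))\,du\lesssim\omega. \tag{7}$$

The $d$ factors in $Z_i$ are independent and have means in $[0,1]$. Each mean is within $O(R(z_{ij}(u)))$ of the corresponding indicator. By Equation 7, the bias of $\hat\alpha$ is $O(\omega)$.

Each factor has variance $V_j\lesssim K^{1/(2d)}R(z_{ij}(u))^2$, and $R\le2$. The variance of their product is therefore at most

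$$\sum_jV_j\prod_{l\ne j}(1+V_l)\lesssim\sqrt K\sum_jR(z_{ij}(u))^2.$$

Minkowski's integral inequality and Equation 7 give $\mathrm{Var}\,Z_i\lesssim\sqrt K\omega^2$. We also have $|\mathbb EZ_i|\le D\lesssim1$, $r_i\le\Lambda/K$, $\mathrm{Var}\,\hat r_i\le\Lambda/(K^2t)$ and $1/t\lesssim\omega^2\log^3K$. Independence across clusters and batches yields

$$\mathrm{Var}\,\hat\alpha\lesssim\frac{(1+1/t)\,\omega^2}{\sqrt K}+\frac1{Kt}\lesssim\frac{\omega^2\log^3K}{\sqrt K}\lesssim\omega^2.$$

For small $c_1$, the error exceeds $\varepsilon$ with probability at most $0.01$. With $c_1$ fixed, $Kt\asymp N_\beta$. $\square$

## Comparison with the Per-Cluster Algorithm

In the experiments of Jain et al. (2020), which use at most five clusters for the corrected estimate, correcting a bias that is absent costs little. The next result shows that the worst-case cost grows polynomially with $K$, even when the true partition is supplied.

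Suppose the clusters and their regions are copies of one another, so that one base estimator can be applied to each. It may be any $[0,1]$-valued function of the data in a cluster, and it may be tuned to $K$, $\varepsilon$ and the expected sample size.

**Theorem 3.** *Let $\varepsilon\le c_0/\log^2K$, and let the two sample sizes be independent $\mathrm{Poi}(N)$ variables. Consider the requirement that $\mathbb E(\hat\alpha-\alpha)^2\le\varepsilon^2$ on all anchored, balanced instances with $\beta=0$.*

1. *Algorithm 1 meets it with $N=O(K^{1-1/d}/\varepsilon^2)$.*
2. *If the per-cluster algorithm meets it with some base estimator, then $N\gtrsim K/(\varepsilon^2\log K)$.*

*Proof.*

**Statement 1.** Here $\alpha=a_{\min}$. Apply the second-moment bound of Lemma 5, with $\Delta_*$ a small multiple of $\varepsilon$.

**Statement 2.** An estimator with mean squared error at most $\varepsilon^2$ under Poisson sampling can be simulated from $\lceil100N\rceil$ examples of each kind. It then has error at most $3\varepsilon$ with probability at least $8/9-0.02>3/4$. Statement 1 of Theorem 1 thus gives $N\gtrsim1/\varepsilon^2$.

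Multiply the output of the algorithm by the number of unlabeled examples divided by $N$. This changes it by at most $N^{-1/2}$ in root mean square. The result has the form $\sum_iG(\mathbb D_i)$, where $\mathbb D_i$ is the data in $B_i$. On unbiased instances its mean squared error is at most $\bar\varepsilon^2$, with $\bar\varepsilon=C\varepsilon$.

Consider family (U), using the same within-region densities in every cluster. The $\mathbb D_i$ are independent, and $G(\mathbb D_i)$ has a mean $\mu(\theta_i)$ and a variance $V(\theta_i)$ that depend only on $\theta_i$. The instance with every $\theta_i$ equal to $\theta$ is unbiased, so

$$\big(K\mu(\theta)-a(\theta)\big)^2+KV(\theta)\le\bar\varepsilon^2\quad\text{for every }\theta.$$

For arbitrary $\theta_1,\dots,\theta_K$, Jensen's inequality now bounds the mean squared error:

$$\Big(\frac1K\sum_i\big(K\mu(\theta_i)-a(\theta_i)\big)\Big)^2+\sum_iV(\theta_i)\le\bar\varepsilon^2.$$

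The estimator is therefore accurate on all of family (U), biased or not. The bound on $m$ in Statement 3 of Theorem 1 uses only this family. Applying it with $\beta=1$ and accuracy $3\bar\varepsilon$ completes the proof. $\square$

## Conclusions and Future Work

For known, balanced, anchored clusters and $\varepsilon\le c_0/\log^2K$, the sample complexity changes abruptly at the error bound of the uncorrected procedure. Any fixed relative improvement on that bound requires nearly linear dependence on $K$, in both samples. Any fixed relative slack permits a polynomial saving. The per-cluster algorithm cannot obtain this saving in mean squared error, because being accurate without bias forces it to be accurate with bias.

We have not determined the exact exponent of $K$ for $\varepsilon/(16d)<\beta<\varepsilon$, or the behavior as $\beta/\varepsilon\to1$ with growing $K$. Our constants are not optimized and depend on $d$, $\Lambda$ and $\eta$, so the results do not predict performance for a handful of clusters. The lower bounds continue to hold when the partition must be learned, but the upper bounds do not address that case.

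## Appendix

**Lemma 1.** *Let $L\ge1$ be an integer and $M\le1/8$. Let $\pi_0,\pi_1$ be probability measures on $[0,M]^d$ with equal moments of total degree less than $L$. Suppose that $a$ varies by at most $\beta'\le\beta$ on the support of each, and that*

$$|\mathbb E_{\pi_1}a-\mathbb E_{\pi_0}a|>2\varepsilon+10\beta'/\sqrt K.$$

*If an estimator is $\varepsilon$-accurate with probability $3/4$ on all instances of family (U) with bias at most $\beta$, then $m\gtrsim LK^{1-1/L}/M^2$. The same holds for $n$ and family (P). The constant does not depend on $L$.*

*Proof.* By Carathéodory's theorem, we may replace $\pi_0$ by a measure on at most $L^d+1$ points of its support, preserving the stated moments and the mean of $a$. Let $\theta^*$ be its heaviest atom.

Let $N$ be the size of the sample whose law depends on the parameters. The other sample serves only as independent randomness. Draw the $\theta_i$ independently from $\pi_0$, or independently from $\pi_1$. The resulting instance has bias at most $\beta$. By Chebyshev's inequality, $\alpha$ is within $5\beta'/\sqrt K$ of its mean with probability at least $0.99$. The estimator thus distinguishes the two cases with each error probability at most $0.26$.

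A $\mathrm{Poi}(100N)$ sample contains at least $N$ examples except with probability $0.02$. Its two laws must therefore be at total variation distance at least $0.44$. The region counts are sufficient statistics. Their laws are $P_0^{\otimes K}$ and $P_1^{\otimes K}$, where $P_v=\int P_\theta\,d\pi_v$ and $P_\theta$ is a product of $d+1$ Poisson laws with means $t\mu_j(\theta)$. Here $t=100N/K$, and each $\mu_j$ is affine, is at least $1/(8d)$, and varies by at most $2M$.

The Poisson generating function gives

$$\sum_x\frac{P_\theta(x)P_{\theta'}(x)}{P_{\theta^*}(x)}=\exp\Big(t\sum_{j=0}^d\frac{(\mu_j(\theta)-\mu_j(\theta^*))(\mu_j(\theta')-\mu_j(\theta^*))}{\mu_j(\theta^*)}\Big).$$

The exponent is affine in each of $\theta$ and $\theta'$, and is bounded in absolute value by $z=CtM^2$. Expand the exponential and integrate against $\pi_0-\pi_1$ in both arguments. The terms of order less than $L$ vanish. Since $P_0\ge P_{\theta^*}/(L^d+1)$,

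$$\chi^2(P_1\|P_0)\le4(L^d+1)\sum_{k\ge L}\frac{z^k}{k!}\le4(L^d+1)\sum_{k\ge L}\Big(\frac{ez}{L}\Big)^k.$$

Suppose $ez/L\le cK^{-1/L}$, with $c$ small in terms of $d$. Then this divergence is at most $8(L^d+1)c^L/K\le1/(4K)$. The total variation distance between the products is then at most $\frac12\sqrt{e^{1/4}-1}<0.44$, a contradiction. Hence $z\gtrsim LK^{-1/L}$, which is the claim. $\square$

**Lemma 2.** *Let $p$ have degree at most $L$, with $|p|\le1$ on $[0,M]$. For $0<b\le M$ and $\varrho\ge1$, its coefficients in the Chebyshev basis of $[0,b]$ satisfy*

$$|c_j|\le2\varrho^{-j}\exp\big(2L\sqrt{\varrho b/M}\big).$$

*Proof.* Bernstein's growth inequality states that $|p(x)|\le\max_\pm|w\pm\sqrt{w^2-1}|^L$ for complex $x$, where $w=2x/M-1$ (DeVore and Lorentz 1993). With $r=|x|/M$, the right side is at most $(\sqrt r+\sqrt{1+r})^{2L}\le e^{2L\sqrt r}$.

Substituting $x=b(\zeta+1)^2/(4\zeta)$ gives $p(x)=\sum_jc_j(\zeta^j+\zeta^{-j})/2$. On $|\zeta|=\varrho$ we have $|x|\le\varrho b$, and Cauchy's estimate finishes the proof. $\square$

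**Lemma 3.** *Let $X\sim\mathrm{Poi}(tx)$ and $Y\sim\mathrm{Poi}(ty)$ be independent. For known real $p,q$, put $z=px+qy$ and $v=(p^2x+q^2y)/t$. If $F$ is entire of exponential type and real on $\mathbb R$, there is a real statistic $\hat F$ with*

$$\mathbb E\hat F=F(z),\qquad \mathrm{Var}\,\hat F=\sum_{l\ge1}\frac{v^lF^{(l)}(z)^2}{l!}.$$

*Proof.* The Borel–Pólya representation gives $F(z)=\int e^{\lambda z}d\mu(\lambda)$ for a finite complex measure $\mu$ on a circle (Boas 1954). Let

$$U_\lambda=(1+p\lambda/t)^X(1+q\lambda/t)^Y,\qquad \hat F=\int U_\lambda\,d\mu(\lambda).$$

This statistic is real, because $U_\lambda$ is a real polynomial in $\lambda$ and $\int\lambda^ld\mu=F^{(l)}(0)$. The Poisson generating function gives $\mathbb EU_\lambda=e^{\lambda z}$ and $\mathbb EU_\lambda U_{\lambda'}=e^{(\lambda+\lambda')z+\lambda\lambda'v}$. Integrate these identities and expand $e^{\lambda\lambda'v}$. The bound $|U_\lambda|\le C^{X+Y}$, uniform on the circle, justifies the exchanges. $\square$

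**Lemma 4.** *Fix $k\ge1$. Let $0\le\ell\le a_{\min}$, $0<g\le1$ and $0<\delta\le1/2$. There is a test of total intensity $O(K^{-1/(dk)}g^{-2}\log(1/\delta))$ that satisfies Equation 5 with probability at least $1-\delta$. Constants here may also depend on $k$.*

*Proof.* Take one batch of intensity $t=K^{-1/(dk)}/(cg^2)$, with $c\le 1$ small. Put $\sigma=t^{-1/2}$, and use $s=\max\{\sigma,k\kappa_k\Lambda g\}$ in Equation 4. For $z\ge0$, the function $w$ is increasing and $z(1-z/(2s))\le w(z)\le\min(z,s)$.

If $a_i\le\ell+g$, then $w(z_{ij})\le gy_{ij}$ for some $j$, so $T_i\le0$. If $a_i\ge\ell+\kappa_kg$, then for every $j$,

$$w(z_{ij})\ge w(\kappa_kgy_{ij})\ge\kappa_kgy_{ij}\Big(1-\frac1{2k}\Big)=(2d)^{1/k}gy_{ij}.$$

Each subtracted term in Equation 4 is then at most $1/(2d)$ times the first term, so $T_i\ge\frac12(g/\Lambda)^{dk}$.

Estimate the factors $w(z_{ij})^k$ and $(gy_{ij})^k$ by Lemma 3. Both have means in $[0,s^k]$, and in both cases $v\le2\Lambda\sigma^2$. The $l$th derivative of $w^k$ on $[0,\infty)$ is bounded by $(2s)^k(k/s)^l$, and so is that of $z^k$ on $[0,s]$. Since $\sigma\le s$, each estimate has variance $O(\sigma^2s^{2k-2})$.

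Within a term of Equation 4, the factors use different regions and are independent. Substituting the estimates therefore gives an unbiased $\hat T_i$ with variance $O(\sigma^2s^{2dk-2})$. Answer "high" when $K^{-1}\sum_i\hat T_i>\frac14(g/\Lambda)^{dk}$.

Equation 5 can fail only if $a_{\max}\le\ell+g$ or $a_{\min}\ge\ell+\kappa_kg$. In either case, Chebyshev's inequality bounds the failure probability by a constant times

$$\frac{(\sigma/g)^2+(\sigma/g)^{2dk}}K\le2c,$$

because $(\sigma/g)^2=cK^{1/(dk)}$. For small $c$ the probability is at most $1/4$. A majority vote over $O(\log(1/\delta))$ batches reduces it to $\delta$. $\square$

**Lemma 5.** *If $\Delta_*>0$ and $\Delta_*\ge16d\beta$, Algorithm 1 can be run with total intensity $O(K^{-1/d}/\Delta_*^2)$ so that $a_{\min}\in[\ell,\ell+\Delta_*]$ with probability at least $0.99$, and $\mathbb E(\ell-a_{\min})^2\lesssim\Delta_*^2$.*

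*Proof.* The intervals $[\ell,\ell+\Delta]$ are nested, and the first contains $a_{\min}$. A test satisfying Equation 5 preserves this property. Indeed, "low" gives $a_{\min}<\ell+\Delta/2$, and "high" gives

$$a_{\min}>\ell+\Delta/(8d)-\beta\ge\ell+\Delta/(16d).$$

Number the iterations $j=0,1,\dots$ backwards from the last. Their widths are deterministic and satisfy $\Delta_*q^{-j}<\Delta_j\le\Delta_*q^{-j-1}$. Give iteration $j$ the error probability $\delta_j=0.01(1-q)q^{3j}$. These sum to at most $0.01$. By Lemma 4, the total intensity is at most a constant times $K^{-1/d}\Delta_*^{-2}\sum_j(j+1)q^{2j}$, and the series converges.

If the first error occurs in iteration $j$, nesting shows that the final $\ell$ is within $\Delta_j$ of $a_{\min}$. The mean squared error is thus at most $\Delta_*^2+\sum_j\delta_j\Delta_j^2\lesssim\Delta_*^2$. $\square$

**Lemma 6.** *Let $0<\omega\le H$ and $R(z)=(1+|z|/\omega)^{-2}+\omega/H$. There is an entire function $S$ of exponential type, real on $\mathbb R$, such that for all $z\ge-H$,*

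$$0\le S(z)\le1,\qquad |S(z)-\mathbb 1\{z>0\}|\lesssim R(z),\qquad \sum_{l\ge1}\frac{v^lS^{(l)}(z)^2}{l!}\lesssim K^{1/(2d)}R(z)^2.$$

*The last bound holds whenever $0\le v\le c\,\omega^2\log K\max\{1,(\omega\log K/H)^2\}$, where $c>0$ depends only on $d$.*

*Proof.* Let $J$ be the probability density proportional to $(\sin(x/4)/x)^4$. Its mass outside $[-x,x]$ is $O((1+x)^{-3})$. Its Fourier transform is twice continuously differentiable and supported on $[-1,1]$. Put $b=H/\omega\ge1$.

*Case $b\ge\log K$.* Take $S(z)=\int_{-\infty}^{z/\omega}J$, which has the first two properties. Two integrations by parts in the Fourier inversion formula give, for $l\ge1$,

$$|S^{(l)}(z)|\lesssim l^2\omega^{-l}(1+|z|/\omega)^{-2}.$$

The sum is therefore $O(R(z)^2e^{4v/\omega^2})=O(R(z)^2K^{4c})$, which suffices for small $c$.

*Case $b<\log K$.* Here we exploit the restriction $z\ge-H$. Put $\xi=b\sqrt{1+z/H}$ and

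$$S(z)=1-\int_{-b}^bJ(\xi+u)\,du.$$

This is an even entire function of exponential type in $\xi$, so it is entire of exponential type in $z$. For $z\ge-H$ it lies in $[0,1]$ and is within $O((1+|\xi-b|)^{-3})$ of $\mathbb 1\{\xi>b\}=\mathbb 1\{z>0\}$. We have $|\xi-b|\ge|z|/(3\omega)$ for $|z|\le H$, and $\xi-b\ge b/3$ for $z>H$. This proves the second property.

Fourier inversion gives $1-S(z)=\int_{-1}^1\cos(\tau\xi)\,d\mu(\tau)$, where $\mu$ has total variation norm $O(b)$. For $l\ge1$, comparison of power series shows that

$$\frac{d^l}{dy^l}\cos\sqrt y=\frac{(-1)^l}{2^{2l-1}(l-1)!}\int_0^1(1-u^2)^{l-1}\cos(u\sqrt y)\,du,$$

which is bounded by $1/l!$ for $y\ge0$. Hence $|S^{(l)}(z)|\lesssim b\,(H/\omega^2)^l/l!$. Using $\sum_lx^l/(l!)^3\le e^{3x^{1/3}}$ and $vH^2/\omega^4\le c\log^3K$, we bound the sum by a constant times $b^2K^{3c^{1/3}}$. Since $R\ge1/b$ and $b<\log K$, this is at most $R(z)^2K^{3c^{1/3}}\log^4K$, which suffices for small $c$. $\square$

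## References

Beigel, R.; Reingold, N.; and Spielman, D. 1995. PP is closed under intersection. *J Comput Syst Sci* 50(2):191–202.

Bernstein, S. 1912. Sur l'ordre de la meilleure approximation des fonctions continues par des polynômes de degré donné. *Mémoires de l'Académie Royale de Belgique*.

Bernstein, S. 1914. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math* 37:1–57.

Blanchard, G.; Lee, G.; and Scott, C. 2010. Semi-supervised novelty detection. *J Mach Learn Res* 11:2973–3009.

Boas, R. P. 1954. *Entire Functions*. Academic Press.

Cai, T. T., and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann Stat* 39(2):1012–1041.

Canonne, C. L.; Jain, A.; Kamath, G.; and Li, J. 2022. The price of tolerance in distribution testing. In *Conference on Learning Theory*, COLT 2022.

Carpentier, A.; Delattre, S.; Roquain, E.; and Verzelen, N. 2021. Estimating minimum effect with outlier selection. *Ann Stat* 49(1):272–294.

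DeVore, R. A., and Lorentz, G. G. 1993. *Constructive Approximation*. Springer.

Garg, S.; Wu, Y.; Smola, A.; Balakrishnan, S.; and Lipton, Z. C. 2021. Mixture proportion estimation and PU learning: a modern approach. In *Advances in Neural Information Processing Systems*, NeurIPS 2021.

Jain, S.; Delano, J. D.; Sharma, H.; and Radivojac, P. 2020. Class prior estimation with biased positives and unlabeled examples. In *Proceedings of the 34th AAAI Conference on Artificial Intelligence*, AAAI 2020.

Jiao, J.; Han, Y.; and Weissman, T. 2018. Minimax estimation of the $L_1$ distance. *IEEE Trans Inf Theory* 64(10):6672–6706.

Kumar, P., and Lambert, C. G. 2023. Positive unlabeled learning selected not at random (PULSNAR): class proportion estimation when the SCAR assumption does not hold. *arXiv preprint arXiv:2303.08269*.

Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probab Theory Relat Fields* 113:221–253.

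Scott, C. 2015. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. In *Proceedings of the 18th International Conference on Artificial Intelligence and Statistics*, AISTATS 2015.

Wu, Y., and Yang, P. 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans Inf Theory* 62(6):3702–3720.
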